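\documentclass{amsart}
\usepackage{enumerate,mathrsfs,amssymb}
\usepackage{hyperref}

\def\HH{\mathcal H}
\def\DD{\mathcal D}
\def\RR{\mathcal R}
\def\NN{\mathcal N}
\def\EE{\mathbb E}
\def\xx{\mathbf{x}}
\def\zz{\mathbf{z}}
\newcommand{\la}{\lambda}
\newcommand{\fp}{f_\rho}
\newcommand{\fbar}{\bar f}
\newcommand{\ft}{\tilde f}
\newcommand{\tx}{T_\xx}
\newcommand{\tp}{T_\nu}
\newcommand{\ip}{I_\nu}
\newcommand{\St}{\mathcal S}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}
\title[Exact error of nonlinear Tikhonov regularization]{Exact error and optimal parameter choice for Tikhonov regularization of nonlinear statistical inverse problems in Hilbert scales}
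\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Tikhonov regularization in Hilbert scales for a nonlinear inverse problem with noisy observations at random points. Under the assumptions of Rastogi (2020) we prove a faster rate, on a wider range of smoothness, for every stationary point of the Tikhonov functional. Under an additional non-degeneracy condition we determine the reconstruction error up to a factor $1+o(1)$. This formula holds for each individual solution, needs no source condition, and is uniform over all regularization parameters that give consistency. We then construct a parameter choice that uses only the data. For each solution of positive smoothness other than the initial guess, the ratio of its error to the error of the best parameter in hindsight tends to one almost surely.
\end{abstract}
\maketitle

\section{Introduction}
Let $A:\DD(A)\subset\HH\to\HH'$ be a nonlinear map between infinite-dimensional real separable Hilbert spaces. The elements of $\HH'$ are functions from a Polish space $X$ to a real separable Hilbert space $Y$. We want to solve the ill-posed equation $A(f)=g$ from a sample $\zz=\{(x_i,y_i)\}_{i=1}^m$ of independent observations
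\begin{equation}\label{model}
y_i=A(\fp)(x_i)+\varepsilon_i .
\end{equation}
Their common law $\rho$ and its marginal $\nu$ on $X$ are unknown.

Fix an unbounded self-adjoint operator $L\ge\ell I$ in $\HH$, where $\ell>0$, and an initial guess $\fbar\in\DD(L)$. Tikhonov regularization in the Hilbert scale of $L$ is based on the functional
\begin{equation}\label{tik}
\frac1m\sum_{i=1}^m\norm{A(f)(x_i)-y_i}_Y^2+\la\norm{L(f-\fbar)}^2,\qquad f\in\DD:=\DD(A)\cap\DD(L).
\end{equation}
Rastogi \cite[Theorem 3.1]{R20} bounded the error of its global minimizers when $A'(\fp)$ smooths by $p$ steps in the scale and $\fp-\fbar\in\DD(L^q)$ with $1\le q\le p+2$. If the effective dimension is $O(\la^{-b})$, his bound at confidence $1-\eta$ is
\begin{equation}\label{old}
O\big(m^{-\frac{q}{2(p+q)+2b(p+1)}}\log^2(4/\eta)\big).
\end{equation}
The parameter $\la$ depends on $b$, $p$ and $q$. A justified data-driven choice is left open in \cite[Section 4]{R20}.

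We turn to the related literature. The deterministic theory goes back to Natterer \cite{Nat} and Neubauer \cite{Neu92}, and Hofmann and Math\'e \cite{HM} treated nonlinear problems with $\fp\notin\DD(L)$. For the model \eqref{model}, the paper \cite{R22} replaces differentiability by conditional stability, admits $q<1$ and saves one logarithm. Under the assumptions of \cite{R20} its exponent remains that of \eqref{old}; see also the survey \cite{RHM}. Sharper orders are known for linear $A$ \cite{RM}, and rates for penalized least squares in PDE models are given in \cite{NGW,Sie,Wang}. For nonlinear problems with random noise, adaptation has been obtained by the balancing principle in a white noise model \cite{WH} and, up to logarithmic factors, by Bayesian methods \cite{GS}. All these results concern the order of the error over a smoothness class. Parameter choices that are optimal with leading constant one are classical for linear problems with a known operator and design \cite{Li,CGPT}. We know of no such result for \eqref{tik}.

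We go beyond \cite{R20,R22} in three ways.
\begin{itemize}
\item Theorem \ref{thm:upper} covers all stationary points of \eqref{tik}. It replaces \eqref{old} by $O(m^{-q/(2(p+q)+2bp)})$, at a confidence of the form $1-\exp(-m^c)$. The range of $q$ becomes $(0,p+2]$, and $(0,2p+2]$ in the scale adapted to $A'(\fp)$.
\item Theorem \ref{thm:exact} replaces the upper bound by an asymptotic equality. For each $\fp\neq\fbar$, the squared error is $1+o(1)$ times an explicit deterministic function of $\la$. Converse and saturation results follow.
\item Theorem \ref{thm:adapt} gives a choice of $\la$ that uses none of $b$, $p$, $q$, the kernel, the design law or the noise level. Asymptotically it does as well as the best stationary point for the best $\la>0$, both selected with knowledge of $\fp$.
\end{itemize}
The last two are the main results. They require that $b$ is the true decay exponent of the problem and that the noise is non-degenerate (Assumption \ref{as:nondeg}).

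Comparing a penalized estimator with the solution of a linearized problem is an idea of Cox and O'Sullivan \cite{CO,OS}. Here the remainder is shown to be small relative to the actual error, whatever the smoothness of $\fp$. Guarantees for all stationary points are familiar from high-dimensional statistics \cite{LW}. Our parameter choice borrows pairwise comparison from \cite{GL} and the use of an undersmoothed reference from \cite{LMR}, but it needs no penalty term.

Section \ref{sec:not} contains the assumptions and describes the linearized problem. The theorems are stated and proved in Section \ref{sec:conv}, and their scope is discussed in Section \ref{sec:disc}. The Appendix holds the concentration inequality and the deterministic lemmas.

\section{Notation and assumptions}\label{sec:not}
We write $\norm{\cdot}$ for the norm of $\HH$ and for operator norms, and put $\norm h_s=\norm{L^sh}$. For $s\ge0$ let $\HH_s=\DD(L^s)$. The subscript $\nu$ refers to $\mathscr L^2(X,\nu;Y)$. The positive constants $c,C$ may change from line to line and never depend on $m$, $\la$, $\eta$ or the sample. The symbol $\asymp$ denotes two-sided bounds with such constants.

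\subsection{Reproducing kernel Hilbert space and related operators}
\begin{assumption}\label{as:kernel}
$\HH'$ has a measurable operator-valued reproducing kernel. Thus $g(x)=K_x^*g$ for operators $K_x:Y\to\HH'$, and we require $\kappa:=\sup_x\norm{K_x}_{HS}<\infty$.
\end{assumption}
Let $\ip:\HH'\to\mathscr L^2(X,\nu;Y)$ be the inclusion, and set
\[
\tp=\ip^*\ip,\qquad \tx=\frac1m\sum_{i=1}^mK_{x_i}K_{x_i}^*,\qquad \xi=\frac1m\sum_{i=1}^mK_{x_i}\varepsilon_i .
\]

\subsection{The true solution, the noise and the nonlinearity}
\begin{assumption}\label{as:noise}
$\DD(A)$ contains the closed ball of radius $r_0>0$ about $\fp$. The noise $\varepsilon=y-A(\fp)(x)$ satisfies $\EE(\varepsilon\mid x)=0$ and, for some $M,\Sigma>0$,
\[
\EE\big(\exp(\norm\varepsilon_Y/M)-\norm\varepsilon_Y/M-1\mid x\big)\le\Sigma^2/(2M^2).
\]
\end{assumption}

\begin{assumption}\label{as:A}
$\DD(A)$ is convex, and $A$ is Fr\'echet differentiable on it with $\norm{A'(f)}\le J$. Put $B=A'(\fp)$. There are $p,\alpha,\beta>0$ and $\gamma\ge0$ such that, for all $h\in\HH$ and $f\in\DD$,
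\begin{gather}
\alpha\norm h_{-p}\le\norm{Bh}_\nu\le\beta\norm h_{-p},\label{link}\\
\norm{(A'(f)-B)h}_\nu\le\min\{\gamma\norm{f-\fp},\alpha/2\}\norm h_{-p}.\label{lip}
\end{gather}
\end{assumption}
Condition \eqref{lip} follows from \cite[Assumption 4(iv)]{R20}, since $\alpha^2/(2\beta)\le\alpha/2$. We take the sufficiently large ball on which $A'$ is bounded in \cite{R20} to contain $\DD(A)$. For $f\in\DD$ and $e=f-\fp$, the mean value inequality gives
\begin{equation}\label{taylor}
\begin{gathered}
\norm{A(f)-A(\fp)}_{\HH'}\le J\norm e,\\
\norm{A(f)-A(\fp)-Be}_\nu\le\min\{\gamma\norm e,\alpha/2\}\norm e_{-p}.
\end{gathered}
\end{equation}
If $\fp\notin\DD(L)$, apply it on the segments joining $f$ to points of $\DD$ that tend to $\fp$.

We call $f\in\DD$ a \emph{stationary point} of \eqref{tik} if
\begin{equation}\label{stat}
\inner{\tx(A(f)-A(\fp))-\xi,A'(f)h}_{\HH'}+\la\inner{L(f-\fbar),Lh}\le0
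\end{equation}
for all $h=f-u$ with $u\in\DD$. The left side is half the derivative of \eqref{tik} in the direction $h$, so it depends only on the data. Let $\St_{\zz,\la}$ be the set of stationary points. It contains every local or global minimizer. If $f\in\St_{\zz,\la}$ and $\norm{f-\fp}<r_0$, then \eqref{stat} is an equality for all $h\in\DD(L)$.

\subsection{Effective dimension}
Let $\NN(\mu)=\tr((\tp+\mu)^{-1}\tp)$. The next condition always holds with $b=1$.
\begin{assumption}[Polynomial decay]\label{as:poly}
For some $0<b\le1$ we have $\NN(\mu)\le C\mu^{-b}$ for all $\mu>0$.
\end{assumption}
By \eqref{link}, $L^{-1}$ is compact. Let $\ell_1\le\ell_2\le\cdots$ be the eigenvalues of $L$. On the span of the first $j$ eigenvectors, $\norm{Bh}_\nu^2\ge\mu_j\norm{Bh}_{\HH'}^2$ with $\mu_j=\alpha^2J^{-2}\ell_j^{-2p}$. Hence $\NN(\mu_j)\ge j/2$, and Assumption \ref{as:poly} gives $\ell_j\ge cj^{1/(2pb)}$. For two-sided results we also assume the reverse inequality.

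\begin{assumption}[Non-degeneracy]\label{as:nondeg}
We have $b<1$ and $\ell_j\le Cj^{1/(2pb)}$. Moreover, $\EE\inner{\varepsilon,(Bh)(x)}_Y^2\ge c\norm{Bh}_\nu^2$ for all $h\in\HH$.
\end{assumption}
The eigenvalue condition holds, for instance, if $B$ maps onto $\HH'$ and the eigenvalues of $\tp$ are $\asymp j^{-1/b}$. The functional \eqref{tik} does not involve the kernel, so $\HH'$ may be chosen to fit $A$.

As an example, let $X$ be the $d$-dimensional torus, $\HH=\mathscr L^2(X)$ and $L=(I-\Delta)^{1/2}$. Let $\HH'$ be the Sobolev algebra of order $p>d/2$, and let $A(f)=\exp(L^{-p}f)$ on a small ball. Then $A'(f)h=A(f)L^{-p}h$. If $\nu$ has a density bounded above and below, and the noise satisfies Assumption \ref{as:noise} with conditional variance bounded below, then all assumptions hold with $b=d/(2p)$.

\subsection{The linearized problem}
Put $G=B^*\tp B$ and $\theta=\fp-\fbar$. Define
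\[
a_\la=(G+\la L^2)^{-1}G\theta-\theta,\qquad \zeta_\la=(G+\la L^2)^{-1}B^*\xi,\qquad \ft_\la=\fp+a_\la+\zeta_\la .
\]
Then $\ft_\la\in\DD(L)$, and
\begin{equation}\label{normal}
\inner{\tp B(\ft_\la-\fp)-\xi,Bh}_{\HH'}+\la\inner{L(\ft_\la-\fbar),Lh}=0,\qquad h\in\DD(L).
\end{equation}
The function that will describe the error is
\begin{equation}\label{risk}
\RR_m(\la)=\norm{a_\la}^2+\EE\norm{\zeta_\la}^2,\qquad \RR_m^*=\inf_{\la>0}\RR_m(\la).
\end{equation}
If the noise has conditional covariance $\sigma^2I$, the second term in $\RR_m(\la)$ equals $\sigma^2m^{-1}\tr((G+\la L^2)^{-2}G)$.

The operators $G$ and $L$ need not commute, but they can be diagonalized together as quadratic forms. Let $S=L^{-1}GL^{-1}$. It is compact and injective, and $\norm{S^{1/2}u}\asymp\norm u_{-p-1}$. Write its eigenvalues as $\tau_j^{-2p-2}$ with $\tau_1\le\tau_2\le\cdots$, and let $(u_j)$ be an orthonormal eigenbasis. The min-max principle gives $\tau_j\asymp\ell_j$. The vectors $\psi_j=\tau_jL^{-1}u_j$ satisfy
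\begin{equation}\label{orth}
\inner{L\psi_i,L\psi_j}=\tau_j^2\delta_{ij},\qquad\inner{B\psi_i,B\psi_j}_\nu=\tau_j^{-2p}\delta_{ij}.
\end{equation}
By the Heinz inequality, for $|t|\le1$ the operators $S^{t/2}$ and $L^{-t(p+1)}$ have the same domain and $\norm{S^{t/2}u}\asymp\norm u_{-t(p+1)}$; see \cite{Nat} and \cite[Corollary 8.22]{EHN}. Take $u=Lh$ and extend by density. It follows that $(\psi_j)$ is a Riesz basis of $\HH$ and that, for $h=\sum_jh_j\psi_j\in\HH$,
\begin{equation}\label{riesz}
\norm h_s^2\asymp\sum_j\tau_j^{2s}h_j^2,\qquad -p\le s\le p+2 .
\end{equation}
Both sides may be infinite. Coordinates always refer to this basis.

With each $\la>0$ we associate
\[
\tau=\la^{-\frac1{2p+2}},\qquad\mu=\tau^{-2p}=\la^{\frac p{p+1}},\qquad |h|_\tau^2=\norm h^2+\tau^{2p}\norm h_{-p}^2 .
\]
Put $r_j(\la)=(1+(\tau/\tau_j)^{2p+2})^{-1}$. From \eqref{normal} and \eqref{orth},
\begin{equation}\label{coord}
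a_\la=-\sum_jr_j(\la)\theta_j\psi_j,\qquad \zeta_\la=\sum_j\tau_j^{2p}(1-r_j(\la))\inner{\xi,B\psi_j}_{\HH'}\psi_j .
\end{equation}
Therefore
\begin{equation}\label{bias}
\norm{a_\la}^2\asymp\sum_j\min\{1,\tau_j/\tau\}^{4p+4}\theta_j^2,\qquad
|a_\la|_\tau^2\asymp\sum_j\min\{1,\tau_j/\tau\}^{2p+4}\theta_j^2 .
\end{equation}
In particular, $\norm{a_\la}\le C\norm{a_{\la'}}$ for $\la\le\la'$. Also, $|a_\la|_\tau\to0$ as $\la\to0$ for every $\theta\in\HH$, by dominated convergence.

If $|\la'/\la-1|\le\epsilon\le1/2$, then passing from $\la$ to $\la'$ multiplies each coordinate in \eqref{coord} by $1+O(\epsilon)$. Hence
\begin{equation}\label{cont}
\begin{gathered}
\norm{a_{\la'}-a_\la}\le C\epsilon\norm{a_\la},\qquad\norm{\zeta_{\la'}-\zeta_\la}\le C\epsilon\norm{\zeta_\la},\\
|\RR_m(\la')-\RR_m(\la)|\le C\epsilon\RR_m(\la).
\end{gathered}
\end{equation}

\section{Convergence analysis}\label{sec:conv}
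The sample enters the nonlinear estimates through a single quantity,
\[
\Theta(\mu)=\mu^{-1/2}\big(\norm{(\tp+\mu)^{-1/2}\xi}_{\HH'}+\norm{(\tp+\mu)^{-1/2}(\tx-\tp)}\big).
\]
The function $\mu^{1/2}\Theta(\mu)$ is non-increasing. In \cite{R20,R22} the corresponding quantities are evaluated at $\la$. We evaluate them at $\mu=\la^{p/(p+1)}$, a change of argument that occurs for linear problems in \cite[Proposition 2.10]{RM}.

\subsection{A finite sample bound}
\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:kernel}--\ref{as:A} there are $c,C>0$ with the following property. Let $\la>0$, $0<\eta<1$, $t=\log(4/\eta)$ and
\[
V=\sqrt{\frac{\NN(\mu)+t}{m\mu}}+\frac{t\log(3m)}{m\mu}.
\]
If $|a_\la|_\tau+V\le c$, then with confidence $1-\eta$ the set $\St_{\zz,\la}$ is non-empty and
\[
\norm{f-\fp}\le C(\norm{a_\la}+V)\qquad\text{for all }f\in\St_{\zz,\la}.
\]
\end{theorem}
\begin{proof}
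The operator $W=(\tp+\mu)^{-1/2}$ has $\norm W\le\mu^{-1/2}$, $\norm{\ip W}\le1$ and $\norm{\ip W}_{HS}^2=\NN(\mu)$. Proposition \ref{prop:conc} therefore gives
\begin{equation}\label{ThetaV}
\Theta(\mu)\le CV\quad\text{with confidence }1-\eta .
\end{equation}
On this event Lemma \ref{lem:lin}, with $s=1$, gives existence and bounds both $\norm{\zeta_\la}$ and $\norm{f-\ft_\la}$ by $C(\norm{a_\la}+V)$.
\end{proof}

Let us compare this with \cite[Theorem 3.1]{R20}. The parameter used there satisfies $\la\le1$, $\NN(\la)\ge1/2$ and $\NN(\la)/(m\mu)=\tau^{-2q}$. In particular, $m$ is at most polynomial in $\tau$. Since $\NN(\mu)\le\NN(\la)$, we get $|a_\la|_\tau+V\le C\tau^{-q}\log(4/\eta)$, which is the bound of \cite{R20} with one logarithm fewer. If the smallness condition fails, this bound is trivial for bounded $\DD(A)$, and \cite[Assumption 4(iv)]{R20} makes $\DD(A)$ bounded whenever $\gamma>0$. A smaller parameter gives a faster rate.

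\begin{corollary}\label{cor:rate}
Let Assumptions \ref{as:kernel}--\ref{as:poly} hold, and let $\sum_j\tau_j^{2q}\theta_j^2\le R^2$ for some $0<q\le2p+2$. Take $\la=m^{-\frac{p+1}{p+q+pb}}$. For large $m$, with confidence $1-\exp(-m^{\frac{pb}{p+q+pb}})$,
\[
\norm{f-\fp}\le Cm^{-\frac q{2(p+q+pb)}}\qquad\text{for all }f\in\St_{\zz,\la}.
\]
\end{corollary}
\begin{proof}
By \eqref{bias}, $\norm{a_\la}\le C\tau^{-q}$ and $|a_\la|_\tau\le C\tau^{-\min\{q,p+2\}}$. Here $t\le C\mu^{-b}$ and $m\mu^{1+b}=\tau^{2q}$, so $V\le C\tau^{-q}$.
\end{proof}
For $q\le p+2$, the sum in the hypothesis is finite exactly when $\theta\in\HH_q$, by \eqref{riesz}. In the torus example with $d=p=q=1$, the rate improves from $m^{-1/6}$ to $m^{-1/5}$.

\subsection{The exact error}
From now on $\rho$ is fixed, and constants may depend on it. A statement holds \emph{with overwhelming probability} (w.o.p.) if it holds outside an event of probability $O(m^{-k})$ for every $k$. By the Borel--Cantelli lemma, it then holds almost surely for all large $m$. We call a random quantity $o(1)$ if, for each $\epsilon>0$, its modulus is at most $\epsilon$ w.o.p.

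\begin{theorem}\label{thm:exact}
Let Assumptions \ref{as:kernel}--\ref{as:nondeg} hold, and let $\fp\ne\fbar$. For every $0<\epsilon<1$ there are $\delta,\delta'>0$ such that, w.o.p., the following hold simultaneously for all $\la>0$.
\begin{enumerate}[(i)]
\item If $\RR_m(\la)\le\delta$, then $\St_{\zz,\la}\neq\emptyset$, and every $f\in\St_{\zz,\la}$ satisfies
\begin{gather}
\norm{f-\ft_\la}\le C\big(|a_\la|_\tau+\RR_m(\la)^{1/2}\big)^{1-b}\,\RR_m(\la)^{1/2},\label{rem}\\
(1-\epsilon)\RR_m(\la)\le\norm{f-\fp}^2\le(1+\epsilon)\RR_m(\la).\label{exact}
\end{gather}
\item If $\RR_m(\la)>\delta$, then every $f\in\St_{\zz,\la}$ satisfies $\norm{f-\fp}\ge\delta'$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the size of $\RR_m$.} Put
\[
v=v(\la)=(m\mu^{1+b})^{-1/2},\qquad w=(m\mu)^{-1/2}=v\tau^{-pb}.
\]
We have $\EE\inner{\xi,B\psi_j}_{\HH'}^2\asymp\tau_j^{-2p}/m$ and $\tau_j\asymp j^{1/(2pb)}$. For $\la\le1$, \eqref{coord} therefore gives
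\[
\EE\norm{\zeta_\la}^2\asymp\frac1m\sum_j\tau_j^{2p}\min\{1,\tau/\tau_j\}^{4p+4}\asymp v^2 .
\]
Some $\theta_j$ is non-zero, so
\begin{equation}\label{size}
\RR_m(\la)\asymp\norm{a_\la}^2+v^2\quad(\la\le1),\qquad\norm{a_\la}\ge c\min\{\la,1\}\quad(\la>0).
\end{equation}
For small $\delta$, the condition $\RR_m(\la)\le\delta$ thus implies $\max\{\la,v\}\le C\sqrt\delta\le1$. We also have
\begin{equation}\label{weak}
w\le Cm^{-c}\,\RR_m(\la)^{1/2}\qquad(\la\le1).
\end{equation}
Indeed, if $\tau^{3p+2}\ge m^{1/4}$, then $w/v=\tau^{-pb}\le m^{-c}$. Otherwise $w/\la=\tau^{3p+2}m^{-1/2}\le m^{-1/4}$.

\emph{Step 2: the remainder.} Apply \eqref{ThetaV} with $t=\log^2m$ at the points $2^k/m\le1$, and use monotonicity between them. Then, w.o.p.,
\begin{equation}\label{unif}
\Theta(u)\le C(mu^{1+b})^{-1/2}+(\log m)^4(mu)^{-1/2}\qquad\text{for all }u\in[1/m,1].
\end{equation}
If $\la\le1$ and $v\le s\le1$, then $s^2\mu\in[1/m,1]$, and hence
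\begin{equation}\label{scaled}
s^2\Theta(s^2\mu)\le Cs^{1-b}v+s(\log m)^4w .
\end{equation}
By \eqref{size} and \eqref{weak}, the right side is at most $Cs^{1-b}\RR_m(\la)^{1/2}$.

Let $\RR_m(\la)\le\delta$, and put $\Delta=C_2(|a_\la|_\tau+\RR_m(\la)^{1/2})$. The case $s=1$ shows that, for a large constant $C_2$, both $v$ and $|a_\la|_\tau+\Theta(\mu)$ are at most $\Delta$. Since $\la\le C\sqrt\delta$, we have $\Delta\to0$ as $\delta\to0$, uniformly in $m$ and $\la$. For small $\delta$, Lemma \ref{lem:lin} with $s=C_1\Delta$ now gives existence and \eqref{rem}.

\emph{Step 3: the linear part.} We have $\zeta_\la=W^*\xi$ for $W=B(G+\la L^2)^{-1}$. The coercivity bound \eqref{coerc} gives $|(G+\la L^2)^{-1}h|_\tau\le C\tau^{2p}\norm h$. Hence $\norm W\le C\tau^{2p}$ and $\norm{\ip W}\le C\tau^p$. For $t=\log^2m$ and $w\le1$, the deviation term $\Gamma$ of Proposition \ref{prop:conc} is then at most $C(\log m)^3w$. Apply that proposition to $W$, and to its restriction to the line through a fixed $h\in\HH$. With \eqref{weak} we obtain, w.o.p.,
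\begin{equation}\label{direction}
\norm{\zeta_\la}=(\EE\norm{\zeta_\la}^2)^{1/2}+o(1)\RR_m(\la)^{1/2},\qquad
|\inner{h,\zeta_\la}|\le m^{-c}\,\RR_m(\la)^{1/2}\norm h .
\end{equation}
The bounds on the exceptional probabilities are uniform in $h$ and in $\la$ with $\RR_m(\la)\le2\delta$.

Taking $h=a_\la$ gives $\norm{\ft_\la-\fp}^2=(1+o(1))\RR_m(\la)$. The relevant $\la$ lie in $[m^{-C},1]$. A union bound over a geometric grid of ratio $1+1/m$, together with \eqref{cont}, makes this relation uniform in $\la$. Combining it with \eqref{rem} and decreasing $\delta$ proves (i).

\emph{Step 4: large parameters.} By \eqref{size}, and because $\norm{a_\la}\to0$ as $\la\to0$, there are constants $\bar\la,\bar v>0$ such that $\RR_m(\la)>\delta$ implies $\la\ge\bar\la$ or $v(\la)\ge\bar v$. Let $f\in\St_{\zz,\la}$ and $e=f-\fp$. We may assume $\norm e<r_0$, so that \eqref{stat} is an equality.

Suppose $\la\ge\bar\la$. Fix $j$ with $\theta_j\ne0$ and test with $h=\psi_j$. This gives
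\[
\bar\la\tau_j^2|\theta_j+e_j|\le C(\norm e+\norm\xi_{\HH'}).
\]
Here $|e_j|\le C\norm e$, and $\norm\xi_{\HH'}\le C\Theta(1)=o(1)$. So $\norm e$ is bounded below by a positive constant.

\emph{Step 5: small parameters.} Suppose $v(\la)\ge\bar v$. Let $s\le\min\{\bar v,1\}$ be a small constant, to be fixed below, and define $\la_s$ by $v(\la_s)=s$. Then $\la\le\la_s$. In this step $\tau$ and $\mu$ are those associated with $\la_s$, so $\tau$ grows like a power of $m$. The constants $c,C$ do not depend on $s$. By \eqref{scaled}, for large $m$,
\[
\Theta(\mu)\le Cs,\qquad s^2\Theta(s^2\mu)\le Cs^{2-b}.
\]
We show that $\norm e\le s^2$ is impossible. Assume that it holds.

Let $u=\fbar+\sum_{\tau_j\le\tau}\theta_j\psi_j$ and $h=f-u$. By \eqref{riesz} and dominated convergence, $|u-\fp|_\tau\to0$ and $\tau^{-1}\norm{L(u-\fbar)}\to0$. Moreover,
\[
-\tau^{2p}\la\inner{L(f-\fbar),Lh}\le\tfrac14\tau^{2p}\la\norm{L(u-\fbar)}^2\le\tfrac14\tau^{-2}\norm{L(u-\fbar)}^2 .
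\]
Thus \eqref{stat} and Lemma \ref{lem:det}(a) give $\tau^{2p}\norm h_{-p}^2\le o(1)+Cs|h|_\tau$. Since $\norm h\le s^2+o(1)$, it follows that $|h|_\tau\le Cs$ and $|e|_\tau\le Cs$ for large $m$. Lemma \ref{lem:det}(b) and the equality in \eqref{stat} now yield, for every $h\in\DD(L)$,
\begin{equation}\label{approxeuler}
\tau^{2p}\big|\inner{Be,Bh}_\nu+\la\inner{L(f-\fbar),Lh}-\inner{\xi,Bh}_{\HH'}\big|\le Cs^{2-b}|h|_\tau .
\end{equation}

Let $n=\lceil\tau^{2pb}\rceil$, and take $h$ in the span of the $\psi_j$ with $n<j\le2n$. For these indices $\tau_j\asymp\tau$, so $|h|_\tau\le C\norm h$. By \eqref{orth}, the first two terms in \eqref{approxeuler}, multiplied by $\tau^{2p}$, are at most
\[
C\Big(\norm e+\Big(\sum_{j>n}\theta_j^2\Big)^{1/2}\Big)\norm h\le(Cs^2+o(1))\norm h .
\]
Taking the supremum over such $h$ gives
\[
Q:=\tau^{2p}\Big(\sum_{n<j\le2n}\inner{\xi,B\psi_j}_{\HH'}^2\Big)^{1/2}\le Cs^{2-b}+o(1).
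\]
On the other hand, $Q=\norm{W^*\xi}$ for the map $W:(h_j)\mapsto\tau^{2p}\sum_{n<j\le2n}h_jB\psi_j$. It has $\norm W\le C\tau^{2p}$ and $\norm{\ip W}\le C\tau^p$, and $\EE Q^2\ge c\tau^{2p}n/m\ge cs^2$. Proposition \ref{prop:conc} gives $Q\ge cs$ w.o.p., on an event that does not depend on $\la$ or $f$. Since $b<1$, the two bounds on $Q$ contradict each other if $s$ is small enough. Hence $\norm e>s^2$, which completes the proof of (ii).
\end{proof}

Let
\[
E_m=\inf\{\norm{f-\fp}:\ f\in\St_{\zz,\la},\ \la>0\}
\]
be the smallest error that Tikhonov regularization can produce from the given sample. The next result is a counterpart of the converse and saturation theorems for linear deterministic problems \cite{Neu97}.

\begin{corollary}\label{cor:converse}
Under the assumptions of Theorem \ref{thm:exact}, $E_m^2/\RR_m^*\to1$ almost surely. For $0<q<2p+2$, almost surely,
\[
E_m=O\big(m^{-\frac q{2(p+q+pb)}}\big)\quad\Longleftrightarrow\quad\sum_{\tau_j>t}\theta_j^2=O(t^{-2q})\ \text{ as }t\to\infty .
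\]
In all cases, almost surely $E_m\ge cm^{-\frac{p+1}{3p+2+pb}}$ for large $m$. This is the rate of Corollary \ref{cor:rate} at $q=2p+2$.
\end{corollary}
\begin{proof}
By \eqref{size}, $0<\RR_m^*\to0$, so Theorem \ref{thm:exact} gives the first claim. Put $t_m=m^{1/(2(p+q+pb))}$.

If the tail condition holds, summing \eqref{bias} over dyadic ranges of $\tau_j$ gives $\norm{a_\la}=O(\tau^{-q})$. The choice $\tau=t_m$ then gives $\RR_m^*=O(t_m^{-2q})$.

Conversely, suppose $\RR_m(\la)\le Ct_m^{-2q}$. Then $v\le Ct_m^{-q}$, that is, $\tau\le Ct_m$. By \eqref{bias}, $\sum_{\tau_j>Ct_m}\theta_j^2\le C\norm{a_\la}^2\le Ct_m^{-2q}$. This gives the tail condition, because $t_{m+1}/t_m\to1$.

The last claim follows by minimizing the lower bound $c(\tau^{-4p-4}+v^2)$ from \eqref{size} over $\tau\ge1$.
\end{proof}

\subsection{A posteriori parameter choice}
Put
\[
\omega=\log m,\qquad\vartheta=\exp(-\omega^{1/3}),\qquad\la_k=\exp(-\omega^{2/3}-k/\omega),\quad k\ge0 .
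\]
Split $\zz$ into a part $\zz''$ of size $m''=\lceil m/\omega\rceil$ and the remainder $\zz'$, of size $m'$. Choose any stationary points $f'_\la\in\St_{\zz',\la}$ and $f''_\la\in\St_{\zz'',\la}$. Let $\hat k$ be the first $k\le m$ with $\norm{f'_{\la_k}-f'_{\la_0}}>\vartheta$, and let $\Lambda=\{\la_0,\dots,\la_{\hat k}\}$. For $\la,\la'\in\Lambda$ define
\[
D(\la,\la')=\norm{f'_\la-f''_{\min\{\la,\la'\}/\omega}}^2-\norm{f'_{\la'}-f''_{\min\{\la,\la'\}/\omega}}^2,
\]
and choose
\begin{equation}\label{rule}
\hat\la\in\argmin_{\la\in\Lambda}\ \max_{\la'\in\Lambda}D(\la,\la').
\end{equation}
If one of these objects does not exist, put $\hat\la=1$.

Thus two candidates are compared by their distances to an independent, less regularized solution. That solution may be less accurate than either candidate. The comparison works because its error is almost orthogonal to their difference.

\begin{theorem}\label{thm:adapt}
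Let Assumptions \ref{as:kernel}--\ref{as:nondeg} hold, and let $0\ne\fp-\fbar\in\HH_q$ for some $q>0$. For every $\epsilon>0$, w.o.p., the set $\St_{\zz,\hat\la}$ is non-empty and
\[
\norm{f-\fp}\le(1+\epsilon)E_m\qquad\text{for all }f\in\St_{\zz,\hat\la}.
\]
In particular, for any choice of $f_{\zz,\hat\la}\in\St_{\zz,\hat\la}$, almost surely
\[
\frac{\norm{f_{\zz,\hat\la}-\fp}}{E_m}\to1\qquad\text{and}\qquad\frac{\norm{f_{\zz,\hat\la}-\fp}^2}{\RR_m^*}\to1 .
\]
\end{theorem}
The exponent $q$ does not enter the conclusion. So $\hat\la$ attains, with no logarithmic loss, whichever rate of Corollaries \ref{cor:rate} and \ref{cor:converse} the solution allows.

\begin{proof}
We apply Theorem \ref{thm:exact} to each of $\zz$, $\zz'$ and $\zz''$. Objects built from $\zz'$ and $\zz''$ carry one and two primes. Uniformly in $\la\le1$,
\begin{equation}\label{sizes}
\RR_{m'}(\la)=(1+o(1))\RR_m(\la),\qquad\RR_{m''}(\la/\omega)\le C\omega^3\RR_m(\la).
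\end{equation}
The second bound uses \eqref{size}, $\norm{a_{\la/\omega}}\le C\norm{a_\la}$, and $v^2=\la^{-p(1+b)/(p+1)}/m$ with $p(1+b)/(p+1)<2$. Since $\theta\in\HH_q$, \eqref{riesz} and \eqref{bias} give
\begin{equation}\label{smallbias}
\sup_{\la\le\la_0}|a_\la|_\tau\le C\la_0^c=o(\vartheta),\qquad\RR_m(\la_0)=o(\vartheta^2),\qquad\RR_m^*\le Cm^{-c}.
\end{equation}

\emph{Step 1: the grid.} Let $k^*$ be the first $k$ with $\RR_m(\la_k)>4\vartheta^2$. It is deterministic, and $k^*=O(\omega^2)$ by \eqref{size}. By \eqref{cont}, for large $m$ we have $\RR_m(\la_k)\le5\vartheta^2$ for all $k\le k^*$. For these $k$, \eqref{exact} gives
\[
\norm{f'_{\la_k}-f'_{\la_0}}=\RR_m(\la_k)^{1/2}+o(1)\vartheta .
\]
Hence, w.o.p., $\hat k\le k^*$ and $\RR_m(\la_{\hat k})\ge\vartheta^2/2$. By \eqref{smallbias}, the latter implies $v(\la_{\hat k})\ge c\vartheta$.

Every $\la$ with $\RR_m(\la)\le2\RR_m^*$ has $\max\{\la,v(\la)\}\le Cm^{-c}$ by \eqref{size}, and so lies in $[\la_{\hat k},\la_0]$. Using \eqref{cont} again,
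\begin{equation}\label{gridopt}
\min_{\la\in\Lambda}\RR_m(\la)=(1+o(1))\RR_m^* .
\end{equation}
By \eqref{sizes} and Theorem \ref{thm:exact}(i), all stationary points used by the rule exist w.o.p.

\emph{Step 2: the comparisons.} Let $\la\le\la'$ belong to the deterministic set $\{\la_0,\dots,\la_{k^*}\}$. Put $\varrho=\RR_m(\la)^{1/2}$ and $\varrho'=\RR_m(\la')^{1/2}$. We claim that, uniformly over these pairs,
\begin{equation}\label{cross}
\inner{f'_\la-f'_{\la'},\,f''_{\la/\omega}-\fp}=o(1)(\varrho^2+\varrho'^2).
\end{equation}
The number $\vartheta^{1-b}$ decays faster than any power of $1/\omega$. So \eqref{rem}, \eqref{sizes} and \eqref{smallbias} show that
\[
\norm{f'_\la-\ft'_\la}\le\omega^{-2}\varrho,\qquad\norm{f'_{\la'}-\ft'_{\la'}}\le\omega^{-2}\varrho',\qquad\norm{f''_{\la/\omega}-\ft''_{\la/\omega}}\le\omega^{-2}\varrho .
\]
By \eqref{exact}, the two factors in \eqref{cross} have norms at most $C(\varrho+\varrho')$ and $C\omega^{3/2}\varrho$. Up to $O(\omega^{-1/2})(\varrho^2+\varrho'^2)$, the inner product therefore equals
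\[
\inner{\ft'_\la-\ft'_{\la'},\zeta''_{\la/\omega}}+\inner{\zeta'_\la-\zeta'_{\la'},a_{\la/\omega}}+\inner{a_\la-a_{\la'},a_{\la/\omega}} .
\]
The two factors of the first term are independent. Conditioning on $\zz'$ and using \eqref{direction}, we bound it by $Cm^{-c}\omega^{3/2}\varrho(\varrho+\varrho')$. In the second term $a_{\la/\omega}$ is deterministic, so \eqref{direction} gives the bound $Cm^{-c}\varrho(\varrho+\varrho')$. By Lemma \ref{lem:orth}, the third term is at most $C\omega^{-p/(4p+4)}\varrho\varrho'$. A union bound over the $O(\omega^4)$ pairs proves \eqref{cross}.

\emph{Step 3: the selection.} For $\la\le\la'$ we have
\[
D(\la,\la')=\norm{f'_\la-\fp}^2-\norm{f'_{\la'}-\fp}^2-2\inner{f'_\la-f'_{\la'},f''_{\la/\omega}-\fp},
\]
and $D$ is antisymmetric. Fix $0<\epsilon<1$. By \eqref{exact} and \eqref{cross}, w.o.p., for all $\la,\la'\in\Lambda$,
\[
|D(\la,\la')-\RR_m(\la)+\RR_m(\la')|\le\epsilon(\RR_m(\la)+\RR_m(\la')).
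\]
Let $\la_*$ minimize $\RR_m$ on $\Lambda$. The definition \eqref{rule} gives
\[
(1-\epsilon)\RR_m(\hat\la)-(1+\epsilon)\RR_m(\la_*)\le D(\hat\la,\la_*)\le\max_{\la'\in\Lambda}D(\la_*,\la')\le2\epsilon\RR_m(\la_*).
\]
With \eqref{gridopt}, this yields $\RR_m(\hat\la)=(1+o(1))\RR_m^*$.

Theorem \ref{thm:exact} for the full sample holds simultaneously for all $\la$, so it applies at the random value $\hat\la$. It shows that $\St_{\zz,\hat\la}$ is non-empty and that $\norm{f-\fp}^2=(1+o(1))\RR_m^*$ uniformly on this set. It also gives $E_m^2=(1+o(1))\RR_m^*$. The theorem follows.
\end{proof}

\section{Discussion}\label{sec:disc}
To first order, the error of nonlinear Tikhonov regularization is that of its linearization at $\fp$. This holds for rough solutions and also beyond $q=p+2$. In that range $|a_\la|_\tau$ may be much larger than the error, but it enters \eqref{rem} only as a factor that tends to zero. Non-convexity does not affect the first-order error either, since all stationary points obey the same formula. The scheme does saturate, and Corollary \ref{cor:converse} locates the saturation at $q=2p+2$ in the scale of the $\psi_j$.

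Under Assumption \ref{as:nondeg}, Theorem \ref{thm:adapt} answers the question of \cite[Section 4]{R20} for each individual solution and with constant one. With overwhelming probability the rule needs $O(\log^2m)$ Tikhonov solutions.

There are three limitations. First, Theorems \ref{thm:exact} and \ref{thm:adapt} do not cover a logarithmic effective dimension, for which we have only Theorem \ref{thm:upper}. Second, they are asymptotic, and the sequences in \eqref{rule} were not tuned for moderate sample sizes. Third, optimality refers to Tikhonov solutions with the given penalty, not to arbitrary estimators.

\appendix
\section{Probabilistic estimates and preliminary results}
Assumptions \ref{as:kernel}--\ref{as:A} are in force. We use the following case of Adamczak's inequality \cite[Theorem 4]{Ada}. Let $U_1,\dots,U_m$ be independent centered random vectors in a separable Hilbert space. Put $Z=\norm{\sum_iU_i}$ and $\sigma_*^2=\sup_{\norm u\le1}\sum_i\EE\inner{U_i,u}^2$. Suppose that $\max_i\norm{U_i}$ has finite sub-exponential Orlicz norm $H$. Then, for $0<\epsilon<1$ and $z>0$,
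\begin{equation}\label{ada}
\mathbb P(|Z-\EE Z|\ge\epsilon\EE Z+z)\le2\exp\Big(-\frac{z^2}{4\sigma_*^2}\Big)+6\exp\Big(-\frac z{C_\epsilon H}\Big).
\end{equation}

\begin{proposition}\label{prop:conc}
Let $W$ be a bounded deterministic operator from a separable Hilbert space to $\HH'$. Let $t\ge1$, $0<\epsilon<1$ and
\[
\Gamma=\norm{\ip W}\sqrt{t/m}+\norm W\,t\log(3m)/m .
\]
With probability at least $1-\exp(-t)$,
\begin{gather*}
\norm{W^*\xi}+\norm{W^*(\tx-\tp)}\le C\big(m^{-1/2}\norm{\ip W}_{HS}+\Gamma\big),\\
\big|\norm{W^*\xi}-(\EE\norm{W^*\xi}^2)^{1/2}\big|\le\epsilon(\EE\norm{W^*\xi}^2)^{1/2}+C_\epsilon\Gamma .
\end{gather*}
\end{proposition}
\begin{proof}
First take $U_i=m^{-1}W^*K_{x_i}\varepsilon_i$. Assumption \ref{as:noise} implies that $\EE(\norm\varepsilon_Y^2\mid x)\le\Sigma^2$ and that $\norm\varepsilon_Y$ is sub-exponential. Hence
\begin{equation}\label{three}
\EE Z^2\le\frac{C\norm{\ip W}_{HS}^2}m,\qquad\sigma_*^2\le\frac{C\norm{\ip W}^2}m,\qquad H\le\frac{C\norm W\log(3m)}m .
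\end{equation}

Next take $U_i=m^{-1}W^*(K_{x_i}K_{x_i}^*-\tp)$ in the space of Hilbert--Schmidt operators. Then \eqref{three} holds again. The first and third bounds follow from $\norm{W^*K_xK_x^*}_{HS}\le\kappa\norm{W^*K_x}_{HS}$ and $\EE\norm{W^*K_x}_{HS}^2=\norm{\ip W}_{HS}^2$. For the second, let $\norm P_{HS}\le1$. Then
\[
\EE\inner{W^*K_xK_x^*,P}_{HS}^2\le\kappa^2\EE\norm{P^*W^*K_x}_{HS}^2=\kappa^2\norm{\ip WP}_{HS}^2\le\kappa^2\norm{\ip W}^2 .
\]

Inequality \eqref{ada}, with $z$ a large multiple of $\Gamma$, now gives the first assertion. Integrating \eqref{ada} gives $\EE Z\le(\EE Z^2)^{1/2}\le(1+\epsilon)\EE Z+C_\epsilon(\sigma_*+H)$. This and \eqref{ada}, both with $\epsilon/2$ in place of $\epsilon$, give the second assertion.
\end{proof}

The remaining estimates are deterministic. Since $1\le(\tau/x)^{2p}+(x/\tau)^2$ for all $x>0$, the spectral theorem and \eqref{link} give
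\begin{equation}\label{coerc}
\tau^{2p}\big(\norm{Bh}_\nu^2+\la\norm{Lh}^2\big)\ge c|h|_\tau^2,\qquad h\in\DD(L).
\end{equation}

\begin{lemma}\label{lem:det}
Let $f\in\DD$, $\tau>0$ and $\mu=\tau^{-2p}$. Write $e=f-\fp$, $g=A(f)-A(\fp)$ and $F=A'(f)$.
\begin{enumerate}[(a)]
\item For $u\in\HH$ and $h=f-u$,
\[
\tau^{2p}\inner{\tx g-\xi,Fh}_{\HH'}\ge\tfrac18\tau^{2p}\norm{Bh}_\nu^2-C|u-\fp|_\tau^2-C\Theta(\mu)(1+\norm e)|h|_\tau .
\]
\item For $h\in\HH$ and $0<s\le1$ with $\norm e\le s$,
\[
\tau^{2p}\big|\inner{\tx g-\xi,Fh}_{\HH'}-\inner{\tp Be-\xi,Bh}_{\HH'}\big|\le C\big(\norm e\,|e|_\tau+s^2\Theta(s^2\mu)\big)|h|_\tau .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Assumption \ref{as:A} gives $\norm{(\tp+\mu)^{1/2}Fh}_{\HH'}\le C\mu^{1/2}|h|_\tau$, and the same with $B$ in place of $F$. With \eqref{taylor} we obtain
\begin{equation}\label{samp}
\begin{gathered}
|\inner{\xi,Fh}_{\HH'}|+|\inner{\xi,Bh}_{\HH'}|\le C\mu\Theta(\mu)|h|_\tau,\\
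|\inner{(\tx-\tp)g,Fh}_{\HH'}|\le C\mu\Theta(\mu)\norm e\,|h|_\tau .
\end{gathered}
\end{equation}

(a) Put $g_1=g-Bh$, $g_2=(F-B)h$ and $k=\norm{B(u-\fp)}_\nu$. By \eqref{link}--\eqref{taylor},
\[
\norm{g_2}_\nu\le\tfrac12\norm{Bh}_\nu,\qquad\norm{g_1}_\nu\le\tfrac12\norm{Be}_\nu+k\le\tfrac12\norm{Bh}_\nu+\tfrac32k .
\]
Therefore
\[
2\inner{g,Fh}_\nu=\norm{Bh}_\nu^2+\norm{Bh+g_1+g_2}_\nu^2-\norm{g_1}_\nu^2-\norm{g_2}_\nu^2\ge\tfrac14\norm{Bh}_\nu^2-\tfrac92k^2 .
\]
Now use $\tau^pk\le\beta|u-\fp|_\tau$ and \eqref{samp}.

(b) The difference equals
\[
\inner{g-Be,Fh}_\nu+\inner{Be,(F-B)h}_\nu+\inner{(\tx-\tp)g,Fh}_{\HH'}-\inner{\xi,(F-B)h}_{\HH'} .
\]
The first two terms are at most $C\norm e\norm e_{-p}\norm h_{-p}\le C\mu\norm e\,|e|_\tau|h|_\tau$. For the third, use \eqref{samp} and $s\Theta(\mu)\le s^2\Theta(s^2\mu)$. For the fourth, multiply the two bounds
\begin{gather*}
\norm{(\tp+s^2\mu)^{1/2}(F-B)h}_{\HH'}\le\gamma s\norm h_{-p}+2Js\mu^{1/2}\norm h\le Cs\mu^{1/2}|h|_\tau,\\
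\norm{(\tp+s^2\mu)^{-1/2}\xi}_{\HH'}\le s\mu^{1/2}\Theta(s^2\mu).\qedhere
\end{gather*}
\end{proof}

\begin{lemma}\label{lem:lin}
We have $|\zeta_\la|_\tau\le C\Theta(\mu)$. Moreover, there are $C_1\ge1$ and $0<c_0\le1/C_1$ with the following property. If $|a_\la|_\tau+\Theta(\mu)\le\Delta$ and $0<\Delta\le c_0$, then $\St_{\zz,\la}\ne\emptyset$, and every $f\in\St_{\zz,\la}$ satisfies $|f-\fp|_\tau\le C_1\Delta$ and
\[
\norm{f-\ft_\la}\le C\big(\Delta\norm{a_\la}+s^2\Theta(s^2\mu)\big)\qquad\text{for all }s\in[C_1\Delta,1].
\]
\end{lemma}
\begin{proof}
By \eqref{coerc} and \eqref{samp},
\[
c|\zeta_\la|_\tau^2\le\tau^{2p}\inner{\xi,B\zeta_\la}_{\HH'}\le C\Theta(\mu)|\zeta_\la|_\tau .
\]
Hence $|\ft_\la-\fp|_\tau\le C\Delta$, and $\ft_\la\in\DD$ if $c_0$ is small.

Let $f\in\St_{\zz,\la}$ and $h=f-\ft_\la$, and use the notation of Lemma \ref{lem:det}. Subtracting \eqref{normal} from \eqref{stat} gives
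\begin{equation}\label{basic}
\la\norm{Lh}^2+\inner{\tx g-\xi,Fh}_{\HH'}\le\inner{\tp B(\ft_\la-\fp)-\xi,Bh}_{\HH'} .
\end{equation}
The right side is at most $C\mu\Delta|h|_\tau$. Also $\norm e\le|h|_\tau+C\Delta$. Lemma \ref{lem:det}(a) and \eqref{coerc} therefore give
\[
c|h|_\tau^2\le C\Delta^2+C\Delta(1+|h|_\tau)|h|_\tau .
\]
For small $c_0$ the term $C\Delta|h|_\tau^2$ is absorbed on the left. Thus $|h|_\tau\le C\Delta$ and $|e|_\tau\le C_1\Delta$.

Since $\ft_\la-\fp=e-h$, we can rewrite \eqref{basic} as
\[
\la\norm{Lh}^2+\norm{Bh}_\nu^2\le\inner{\tp Be-\xi,Bh}_{\HH'}-\inner{\tx g-\xi,Fh}_{\HH'} .
\]
Lemma \ref{lem:det}(b) and \eqref{coerc} give $|h|_\tau\le C(\Delta\norm e+s^2\Theta(s^2\mu))$. Insert $\norm e\le|h|_\tau+\norm{a_\la}+C\Theta(\mu)$ and absorb $C\Delta|h|_\tau$. Since $\Delta\Theta(\mu)\le s^2\Theta(s^2\mu)$, the stated bound follows.

For existence, minimize \eqref{tik} over those $f\in\DD(L)$ with $\norm{f-\fp}\le r_0$. A minimizer exists because $L^{-1}$ is compact and $A$ is continuous. It is a stationary point for the restriction of $A$ to this ball, and the restriction satisfies our assumptions. By what we have proved, its distance from $\fp$ is at most $C_1c_0$, which is less than $r_0$ for small $c_0$. So \eqref{stat} holds with equality for all $h\in\DD(L)$.
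\end{proof}

\begin{lemma}\label{lem:orth}
For $0<\la\le\la'$ and $\omega\ge1$,
\[
|\inner{a_\la-a_{\la'},a_{\la/\omega}}|\le C\omega^{-\frac p{4p+4}}\norm{a_\la}\norm{a_{\la'}} .
\]
\end{lemma}
\begin{proof}
We have $0\le r_j(\la')-r_j(\la)\le r_j(\la')(1-r_j(\la))$ and $\tau_j^p(1-r_j(\la))\le\tau^p$. By \eqref{riesz},
\[
\norm{a_\la-a_{\la'}}\le C\norm{a_{\la'}},\qquad\norm{a_\la-a_{\la'}}_p\le C\tau^p\norm{a_{\la'}} .
\]
Put $z_j=(\tau_j/\tau)^{2p+2}$, so that $r_j(\la/\omega)/r_j(\la)=(1+z_j)/(\omega+z_j)\le1$. Split $a_{\la/\omega}=h'+h''$, where $h'$ collects the coordinates with $z_j\le\sqrt\omega$. On these the ratio is at most $2\omega^{-1/2}$, so $\norm{h'}\le C\omega^{-1/2}\norm{a_\la}$. On the others $\tau_j>\tau\omega^{1/(4p+4)}$, so $\norm{h''}_{-p}\le C\tau^{-p}\omega^{-p/(4p+4)}\norm{a_\la}$. The claim follows from
\[
|\inner{a_\la-a_{\la'},a_{\la/\omega}}|\le\norm{a_\la-a_{\la'}}\norm{h'}+\norm{a_\la-a_{\la'}}_p\norm{h''}_{-p}.\qedhere
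\]
\end{proof}

\end{document}
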